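# Ensemble Minimax Estimation of Multivariate Normal Means under All Exchangeable Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Nie and Xie showed that natural shrinkage estimators of a heteroscedastic normal mean are minimax for the risk averaged over the priors $N(0,\tau^2I)$. We remove the normality assumption on the prior. For every $p\ge3$ and arbitrary variances, we give a class of shrinkage estimators that are at least as good as the usual estimator, in every coordinate, under every exchangeable prior. The whole James–Stein range of shrinkage constants is allowed, and at its upper end our condition is sharp for the coordinates of largest and smallest variance. We then reach the same conclusion for the unmodified positive-part James–Stein estimator when $p\ge72$, and for a class containing an admissible estimator when $p\ge200$.

*Keywords and phrases:* Shrinkage, ensemble minimax, exchangeability, James–Stein estimation, convex order.

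## 1. Introduction

Let $X\sim N(\theta,\Sigma)$ in dimension $p\ge3$, with $\Sigma=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_p^2\}$ known and positive definite. We wish to estimate $\theta$ under squared error loss. A natural version of the estimator of James and Stein (1961) is

$$(\delta_{GS}(X))_i=\Big(1-\frac{\lambda_i\sigma_i^2}{\nu_i\sigma_i^2+\|X\|^2}\Big)X_i ,\qquad \nu_i\ge 0. \tag{1.1}$$

We call $\nu_i$ the offset and write $\delta_{GS}^+$ for the positive part.

Estimators that shrink the noisier coordinates more lose ordinary minimaxity when the variances are very unequal (Brown, 1975; Casella, 1980). Minimax estimators exist for every $\Sigma$ (Berger, 1976; Tan, 2015; Weinstein et al., 2018). However, they must restrain the shrinkage of the noisiest coordinates, and their guarantee concerns the total risk only.

Brown, Nie and Xie (2011), cited below as BNX, follow Efron and Morris (1973) and average the risk over $\theta\sim N(0,\tau^2I)$. Their Theorem 3.1 gives conditions under which this average is at most $\sigma_i^2$ in the $i$th coordinate for every $\tau^2$. It covers (1.1) when

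$$0\le\lambda_i\le2(p-2),\qquad \nu_i\ge\big(\lambda_i/2-(p-2)\sigma_{\min}^2/\sigma_i^2\big)_+ , \tag{1.2}$$

and it covers $\delta^+_{GS}$ with $\lambda_i=p-2$, $\nu_i=0$. Maruyama, Brown and George (2022) treat concave shrinkage functions under the same priors and obtain an admissible example. Both proofs use the independence of the length and direction of a standard normal vector, and so depend on the prior being normal.

The motivation for ensemble risk is only that the $\theta_i$ are exchangeable. We show that exchangeability suffices. For example, when $p\ge8$, every estimator (1.1) satisfying (1.2) keeps its guarantee under all exchangeable priors once $\nu_i$ is increased by 6. Some change is necessary, because the theorem of BNX is false for general exchangeable priors. For many $\Sigma$ our condition is much weaker than (1.2), and is then new even for normal priors.

Throughout, the variances are known, shrinkage is towards zero, and the shrinkage factors are functions of $\|X\|^2$. This is the form of all the examples in Section 3 of BNX, although their theorem permits other functions of $X_1^2,\dots,X_p^2$.

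Section 2 gives the definitions. Section 3 contains the main theorem, its sharpness and its applications. Section 4 treats estimators with no offset.

## 2. Ensemble Minimaxity

Let $\mathcal E$ be the set of all permutation invariant probability distributions on $\mathbb R^p$. No independence or moment condition is imposed. For $\pi\in\mathcal E$ put

$$\overline R_i(\pi,\delta)=\int E_\theta(\delta_i(X)-\theta_i)^2\,\pi(d\theta).$$

**Coordinatewise ensemble minimaxity.** We call $\delta$ *coordinatewise $\mathcal E$-minimax* if $\overline R_i(\pi,\delta)\le\sigma_i^2$ for every $i$ and every $\pi\in\mathcal E$.

The Bayes risk of coordinate $i$ under $N(0,\tau^2I)$ tends to $\sigma_i^2$ as $\tau\to\infty$. Such an estimator is therefore minimax over $\mathcal E$ for all nonnegatively weighted sums of squared errors at once, and it is ensemble minimax in the sense of BNX. Morris and Lysy (2012) argue for coordinatewise criteria of this kind under normal priors.

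Every $\pi\in\mathcal E$ is a mixture of uniform distributions on the permutations of a fixed vector. The property thus has a frequentist meaning, in the spirit of Robbins (1951): the bounds hold for arbitrary fixed means that are assigned to the variances at random.

In the proofs we may take $\pi$ to be one of these uniform distributions, so that $\theta$ is bounded. We also label the coordinate under study as 1, rescale so that $\sigma_1=1$, and drop the index $i$. We write

$$v_j=\sigma_j^2,\qquad A_j=\theta_j^2,\qquad \Delta=\overline R_1(\pi,\delta)-1 .$$

Expectations include the average over $\theta$.

## 3. Main Results on Ensemble Minimaxity

### 3.1. General Theory

We study estimators of the form

$$\delta_i(X)=\Big(1-\frac{\phi_i(S_i)}{S_i}\Big)X_i,\qquad S_i=\nu_i+\frac{\|X\|^2}{\sigma_i^2},\qquad \nu_i\ge0. \tag{3.1}$$

The spread of the variances enters through

$$B_i=\sum_j\Big(1-\frac{\sigma_j^2}{\sigma_i^2}\Big)_+,\qquad D_i=\Big(\frac8p-1\Big)_+\sum_j\Big(\frac{\sigma_j^2}{\sigma_i^2}-1\Big)_+ .$$

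Note that $B_i\le p-1$, and that $D_i=0$ when $p\ge8$.

We begin with a lemma on Laplace transforms. For $t>0$ define

$$u_j=\frac1{1+2v_jt},\qquad u=u_1,\qquad r_j=\min\Big(\frac{u_j}u,1\Big),\qquad g_j=(u_j-u)_+,$$

$$G=\sum_j g_j,\qquad H=\sum_j(u-u_j)_+,\qquad N=\sum_j r_j^2,\qquad P=e^{-\nu t}\prod_j u_j^{1/2},$$

$$Z=\exp\Big(-tu\sum_j r_jA_j\Big),\qquad M=EZ,\qquad M_1=E(A_1Z).$$

Primes on these quantities denote derivatives in $t$. We repeatedly use

$$1-u=2tu,\qquad tu_j'=-u_j(1-u_j),\qquad u_j-u=2t(1-v_j)uu_j.$$

**Lemma 3.1.** *For every $\nu\ge0$,*

$$u^2NM_1\le -M',\qquad p-N\le\frac{2H}u,\qquad -\frac{tN'}N\le\frac{2H}p,$$

$$\frac{tP'}P=-\nu t-\frac12\sum_j(1-u_j)=-\nu t-ptu+\frac{G-H}2 .$$

**Proof.** Let $Z^{(j)}$ be $Z$ with $A_1$ and $A_j$ interchanged. Since $r_j\le r_1$, exchangeability gives

$$2E[(A_j-A_1)Z]=E[(A_j-A_1)(Z-Z^{(j)})]\ge0,$$

with equality if $r_j=1$. As $(tur_j)'=u^2r_j^2$, we obtain $-M'=u^2\sum r_j^2E(A_jZ)\ge u^2NM_1$.

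Next, $H=u\sum(1-r_j)$ and $1-r_j^2\le2(1-r_j)$, which gives the second inequality. For the third, $tr_j'=-ur_j(1-r_j)$, and Chebyshev's sum inequality yields

$$-tN'=2u\sum r_j^2(1-r_j)\le 2NH/p.$$

The last identity follows by differentiation. □

Recall that a function on $(0,\infty)$ is completely monotone exactly when it is the Laplace transform of a nonnegative measure.

**Theorem 3.1.** *Let $p\ge3$ and let $\Sigma$ be arbitrary. The estimator (3.1) and its positive part are coordinatewise $\mathcal E$-minimax if the following conditions hold for each $i$:*

(1) $0\le\phi_i\le\lambda_i$ *for a constant* $\lambda_i\le2(p-2)$.

(2) $\phi_i'(s)/s$ *is completely monotone.*

(3) $\nu_i\ge D_i+\min\big\{(1+4/p)B_i,\ (B_i+\lambda_i/2+2-p)_++5\big\}$.

**Proof.** Put $\kappa=\lambda/2+2\in[2,p]$ and $f_T(s)=\int_0^Tte^{-ts}dt$. The main task is to show that (3) implies

$$E[(\kappa X_1^2-S)f_T(S)]\le0,\qquad 0<T\le\infty. \tag{3.2}$$

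Since $E(1/S)<\infty$, monotone convergence allows us to assume $T<\infty$.

*Step 1: reduction to a differential inequality.* We have $sf_T(s)=\int_0^Te^{-ts}dt-Te^{-Ts}$. The left side of (3.2) therefore equals

$$\int_0^TE[(\kappa tX_1^2-1)e^{-tS}]\,dt+T\,Ee^{-TS}. \tag{3.3}$$

Gaussian integration gives

$$E(e^{-tS}\mid\theta)=PZe^{-t\sum g_jA_j},\qquad E(X_1^2e^{-tS}\mid\theta)=(u+u^2A_1)E(e^{-tS}\mid\theta).$$

Let $K=(p+G/u^2)/N$, so that $K\ge1$. We use $1-x\le e^{-x}\le1$ for $x\ge0$, the equality $E(A_jZ)=M_1$ when $g_j>0$, and Lemma 3.1. These give

$$E[(\kappa tX_1^2-1)e^{-tS}]\le tP(\kappa u^2+G)M_1-(1-\kappa tu)PM\le -tPKM'-(1-\kappa tu)PM .$$

Integrate the first term by parts. The boundary term is $-T(PKM)(T)$, while the last term of (3.3) is at most $T(PM)(T)$. Their sum is nonpositive. Hence (3.2) follows from

$$(tPK)'\le(1-\kappa tu)P\qquad\text{for all }t>0. \tag{3.4}$$

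This inequality no longer involves the prior.

*Step 2: coordinates with larger variance.* Since $t(g_j/u^2)'=g_j(1+g_j)/u^2$,

$$\frac{N(tPK)'}P=\Big(p+\frac G{u^2}\Big)\Big(1+\frac{tP'}P-\frac{tN'}N\Big)+\sum_j\frac{g_j(1+g_j)}{u^2}.$$

Write $\nu=D+a$ and $\eta=at-G/2$. From $H\le2t\sum(v_j-1)_+$ we get $Dt\ge(4/p-1/2)_+H$. Lemma 3.1 then gives

$$1+\frac{tP'}P-\frac{tN'}N\le1-ptu-\eta-Dt-\Big(\frac12-\frac2p\Big)H\le1-ptu-\eta-\frac{2H}p .$$

Also $1-\kappa tu\le u$ and $0\le p-N\le2H/u$, so

$$N(1-\kappa tu)\ge p(1-\kappa tu)-2H .$$

By these three displays, (3.4) holds if

$$\sum_jg_j(2+g_j-ptu-\eta)\le pu^2\{\eta+(p-\kappa)tu\}. \tag{3.5}$$

*Step 3: coordinates with smaller variance.* Suppose first that $a\ge(1+4/p)B$. Since $Bt=\sum g_j/(2uu_j)$,

$$\eta\ge\sum_j g_jy_j,\qquad\text{where } y_j=\frac{p+4}{2puu_j}-\frac12>0 .$$

It is thus enough to show that $2+g_j-ptu-g_jy_j\le pu^2y_j$ whenever $g_j>0$. On substituting $u/u_j=1-g_j/u_j$, this becomes

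$$\frac{g_j}{u_j}\Big\{3u_j+p+4-\frac{p+4}{pu}\Big\}\le p(1-u)(2+u).$$

Here $g_j/u_j\le1-u$. The expression in braces is at most $p(2+u)$, because $u_j\le1$ and

$$pu+\frac{p+4}{pu}\ge2\sqrt{p+4}\ge7-p.$$

So (3.5) holds in this case.

Suppose instead that $a\ge(B+\kappa-p)_++5$. Since $G/2\le Btu$, the right side of (3.5) is at least $5ptu^2$. Since $g_j\le2tu$ and $B\le p-1$,

$$2+g_j-ptu-\eta\le2+2tu-ptu-5tu+(p-1)tu=2u.$$

The left side of (3.5) is therefore at most $2uG\le4ptu^2$. This proves (3.2).

*Step 4: the risk.* By (2), $\phi'(s)=s\int e^{-Ts}\mu(dT)$ for a nonnegative measure $\mu$. It has no atom at zero because $\phi$ is bounded. Integration gives

$$\frac{\phi(s)}{s^2}=\phi(0+)f_\infty(s)+\int f_T(s)\,T^{-2}\mu(dT).$$

Boundedness of $\phi$ also gives $\int T^{-2}\mu(dT)<\infty$, so $s\phi'(s)$ is bounded. The identity of Stein (1981), $E[(X_1-\theta_1)g(X)]=E[\partial_1g(X)]$, therefore applies to $g(X)=\phi(S)X_1/S$. Together with (3.2) it yields

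$$\Delta=E\Big[\frac{\phi(\phi+4)X_1^2}{S^2}-\frac{2\phi}S-\frac{4\phi'X_1^2}S\Big]\le2E\Big[(\kappa X_1^2-S)\frac{\phi(S)}{S^2}\Big]\le0 .$$

For the positive part we use the argument of Baranchik (1964). With $h=\phi(S)/S$, truncation lowers the loss by

$$(h-1)_+^2X_1^2+2(h-1)_+\theta_1X_1.$$

This has nonnegative mean, since $h$ is even in $X_1$ and $E(\theta_1X_1\mid\theta,|X_1|)\ge0$. □

Condition (2) holds for constants and whenever $\phi'$ is completely monotone, as for $\lambda s/(s+b)$ and $\lambda(1-e^{-s/b})$. It also holds for $\lambda s^2/(s+b)^2$, for which $\phi(s)/s$ is not monotone. For equal variances, condition (3) reads $\nu_i\ge0$. The theorem then contains the result of James and Stein at every fixed $\theta$, since the total risk of their estimator is permutation invariant.

### 3.2. James–Stein-type Shrinkage Estimators

Put $\nu_i^*=D_i+(1+4/p)B_i$.

**Corollary 3.1.** *If $0\le\lambda_i\le2(p-2)$ and condition (3) holds, then $\delta_{GS}$ and $\delta_{GS}^+$ are coordinatewise $\mathcal E$-minimax. If moreover $\nu_i\ge\nu_i^*$, and $\pi\in\mathcal E$ has $\tau^2=E\theta_1^2<\infty$, then both satisfy*

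$$\overline R_i(\pi,\delta)\le\sigma_i^2-\frac{\lambda_i(2p-4-\lambda_i)\,\sigma_i^4}{p\,(\nu_i\sigma_i^2+\operatorname{tr}\Sigma+p\tau^2)} .$$

**Proof.** Take $\phi_i\equiv\lambda_i$. When $\nu\ge\nu^*$, inequality (3.2) holds with $\kappa=p$, so $E(X_1^2/S^2)\le E(1/S)/p$. Hence

$$\Delta\le-\lambda(2p-4-\lambda)E(1/S)/p,$$

and Jensen's inequality gives the bound. □

**Remarks.** Take $\lambda_i=p-2$ and $\nu_i=\nu_i^*$. On the noisiest coordinate the gain is at least

$$\frac{(p-2)^2}{p(p+4)}\cdot\frac{\sigma_i^4}{\sigma_i^2+\tau^2}.$$

The second factor is the gain of the best rule $cX_i$ when $\pi$ is known.

Now let $p\ge8$. Since $B_i\le(p-1)(1-\sigma_{\min}^2/\sigma_i^2)$, the bound in (3) never exceeds the bound in (1.2) by more than 6. It can be far smaller. For $\Sigma=\mathrm{diag}\{1,\dots,1,\epsilon\}$ with $\epsilon<1$ and $\lambda_i=2(p-2)$, the offsets required on the first $p-1$ coordinates are as follows.

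| Result | Priors | Offset |
|---|---|---|
| BNX, Corollaries 3.2 and 3.3 | normal | $(p-2)(1-\epsilon)$ |
| Maruyama et al. (2022), Theorem 3.2 | normal | $p(1-\epsilon)$ |
| Corollary 3.1 | all exchangeable | $(1+4/p)(1-\epsilon)$ |

The next theorem shows that the constants $1+4/p$ and $8/p-1$ cannot be lowered.

**Theorem 3.2.** *Let $\lambda_i=2(p-2)$ for all $i$.*

(a) *Let $\Sigma$ be arbitrary and let $\sigma_i^2$ be its largest or smallest diagonal entry. Then $\overline R_i(\pi,\delta_{GS})\le\sigma_i^2$ for all $\pi\in\mathcal E$ if and only if $\nu_i\ge\nu_i^*$.*

(b) *For every $p\ge3$ there are $\Sigma$, offsets satisfying (1.2), and $\pi\in\mathcal E$ such that $\sum_i\overline R_i(\pi,\delta_{GS})>\operatorname{tr}\Sigma$.*

**Proof.** Stein's identity gives $\Delta=4(p-2)E\psi_\nu(X)$, where

$$\psi_\nu(x)=\frac{px_1^2-\nu-\|x\|^2}{(\nu+\|x\|^2)^2}.$$

Let $\theta$ be a random permutation of a vector of length $\rho\to\infty$. On $\|x-\theta\|\le\rho/2$ the third derivatives of $\psi_\nu$ are $O(\rho^{-5})$. The complement contributes an exponentially small amount, since $|\psi_\nu|\le p\|x\|^{-2}$ is locally integrable. By Taylor's formula,

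$$E\psi_\nu(X)=-\nu\rho^{-4}+\tfrac12\sum_jv_jE\,\partial_j^2\psi_0(\theta)+o(\rho^{-4}).$$

The permutation average of $\psi_0$ vanishes identically, and hence so does that of its Laplacian. We may therefore replace $v_j$ by $v_j-1$ in the sum. For $j\ne1$, differentiation gives

$$E\,\partial_j^2\psi_0(\theta)=-2c\rho^{-4},\qquad c=1+\frac4p-\frac{12p\,E(A_1A_2)}{\rho^4}.$$

In the original scale, with $d_i=\sum_j(1-\sigma_j^2/\sigma_i^2)$, this shows

$$\overline R_i(\pi,\delta_{GS})-\sigma_i^2=4(p-2)\sigma_i^6\rho^{-4}\{cd_i-\nu_i+o(1)\}. \tag{3.6}$$

The vector $(\rho,0,\dots,0)$ gives $c=1+4/p$, and a vector with equal entries gives $c=1-8/p$. For the largest variance, $\nu_i^*=(1+4/p)d_i$. For the smallest, $\nu_i^*=\max\{0,(1-8/p)d_i\}$. This proves necessity in (a), and Corollary 3.1 gives sufficiency.

For (b), take $\Sigma=\mathrm{diag}\{1,\epsilon,\dots,\epsilon\}$, $\nu_1=(p-2)(1-\epsilon)$, $\nu_j=0$ for $j>1$, and $c=1+4/p$. As $\epsilon\to0$,

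$$\sum_i\sigma_i^6(cd_i-\nu_i)\to5-4/p>0.$$

Fix a small $\epsilon$ and let $\rho$ be large in (3.6). □

### 3.3. The Parametric Empirical Bayes Estimator

The method of moments estimator $\delta_{PEB}$ of BNX is (1.1) with $\lambda_i=C$ and $\nu_i=C-\operatorname{tr}\Sigma/\sigma_i^2$. For normal priors, their Corollary 3.5 requires $\operatorname{tr}\Sigma/\sigma_{\min}^2\le C\le2(p-2)$, which forces $C\ge p$. Almost all of this range is valid for exchangeable priors.

**Corollary 3.2.** *If $p\ge8$ and $\max\{p+3,\ \operatorname{tr}\Sigma/\sigma_{\min}^2\}\le C\le2(p-2)$, then $\delta_{PEB}$ and its positive part are coordinatewise $\mathcal E$-minimax.*

**Proof.** We have $\nu_i\ge C(1-\sigma_{\min}^2/\sigma_i^2)\ge CB_i/(p-1)\ge(1+4/p)B_i$. □

## 4. Generalization to Estimators without an Offset

In high dimension the offset can be dropped for shrinkage factors that never exceed one. The concavity condition below is the one used for normal priors by Maruyama et al. (2022).

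**Theorem 4.1.** *For arbitrary $\Sigma$ and arbitrary $\nu_i\ge0$, the estimator (3.1) is coordinatewise $\mathcal E$-minimax in each of the following cases:*

(a) $\phi_i(s)=\min(s,C)$, *where $C\ge21$ and $p\ge C+1+74/(C+4)$.*

(b) *$p\ge200$, and each $\phi_i$ is concave and nondecreasing with $0\le\phi_i(s)\le\min(s,p-2)$.*

**Remarks.** Case (a) covers the positive-part estimator

$$\big(1-C\sigma_i^2/\|X\|^2\big)_+X_i$$

for $21\le C\le p-4$, and for $C=p-2$ when $p\ge72$. By Theorem 3.2 of BNX, the bound $p-2$ cannot be replaced by $c(p-2)$ for a fixed $c>1$, even under normal priors. We do not claim that the thresholds 72 and 200 are best possible.

Case (b) covers $\nu_i=0$ and $\phi_i(s)=\phi_*(s\sigma_i^2/\sigma_{\max}^2)$, where

$$\phi_*(z)=z\,\frac{\int_0^1x^{p/2-1}e^{-zx/2}dx}{\int_0^1x^{p/2-2}e^{-zx/2}dx}\le z.$$

By Maruyama et al. (2022, Section 3.3), $\phi_*$ is concave and increases to $p-2$, and the resulting estimator is admissible in the ordinary sense. Thus for $p\ge200$ there is an admissible, coordinatewise $\mathcal E$-minimax estimator for every $\Sigma$.

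The proof needs three lemmas. It starts from the classical Poisson representation of the noncentral chi-squared distribution, as used by James and Stein (1961) and Bock (1975). Let $Y_c(A)=c\chi^2_{2J}$, where $J$ is Poisson with mean $A/(2c)$. This variable has mean $A$ and Laplace transform $\exp\{-tA/(1+2ct)\}$. For a vector $\mathbf c=(c_1,\dots,c_p)$ with positive entries, put

$$U(\mathbf c)=\nu+\chi_3^2+\sum_{j\ge2}v_j\chi_1^2+\sum_jY_{c_j}(A_j),$$

with all summands independent given $\theta$. Let $U$ correspond to $c_j=v_j$, and $\bar U$ to $c_j=\bar v_j=\max(v_j,1)$. Given $\theta$, the variable $U$ is distributed as $S+\chi^2_2$. Finally, write $Q_cF(s)=EF(s+c\chi_2^2)$ and $Q=Q_1$.

**Lemma 4.1.** (a) *For $F\ge0$, with the functions on the right evaluated at $U(\mathbf c)$,*

$$E[U(\mathbf c)F(U(\mathbf c))]=E\Big[\nu F+3QF+\sum_{j\ge2}v_jQ_{v_j}F+\sum_jA_jQ_{c_j}^2F\Big].$$

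(b) *If $F'$ is Lipschitz, then* $\ \partial EF(U(\mathbf c))/\partial c_j=2E[A_jQ_{c_j}^2F''(U(\mathbf c))]$.

(c) *If $F\ge0$ is convex, then $EF(U)\le EF(\bar U)$ and, for every $j$,*

$$E[A_1F(U)]\le E[A_1F(\bar U)]\le E[A_jF(\bar U)].$$

**Proof.** For $F(s)=e^{-ts}$, parts (a) and (b) follow by differentiating the Laplace transform in $t$ and in $c_j$. Both sides of (a) are integrals of $F$ against finite measures, so uniqueness of Laplace transforms gives (a) in general.

The mean of $U(\mathbf c)$ does not depend on $\mathbf c$. After integration over an interval of values of $c_j$, both sides of (b) are therefore integrals of $F''$ against finite signed measures, and the same argument applies. The right side of (b) is continuous in $\mathbf c$ because of the independent summand $\chi_3^2$.

Applied to a single $Y_c(A)$, the proof of (b) shows that $Y_c(A)$ increases with $c$ in the convex order. This gives the first two inequalities of (c).

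For the last inequality, let $\Gamma(\theta)=E(F(\bar U)\mid\theta)$, and let $\theta^{(j)}$ be $\theta$ with entries 1 and $j$ interchanged. The laws of $Y_c(A)$ form a convolution semigroup in $A$. If $A_1>A_j$, the interchange thus replaces an independent summand $Y_1(A_1-A_j)$ by $Y_{\bar v_j}(A_1-A_j)$, which does not decrease $\Gamma$. Hence

$$(A_j-A_1)\{\Gamma(\theta)-\Gamma(\theta^{(j)})\}\ge0\quad\text{for all }\theta.$$

Take expectations and use exchangeability. □

For $b>0$ define

$$w(z)=2z-z^2,\qquad h_b(s)=\min(1,b/s),\qquad W_b=w(h_b),\qquad k_b(s)=W_b(s)/s .$$

The function $k_b$ is decreasing, continuously differentiable and convex. Indeed, it equals $1/s$ for $s\le b$, both one-sided derivatives at $b$ are $-b^{-2}$, and $k_b''(s)=12b(s-b)/s^5$ for $s>b$.

**Lemma 4.2.** *For $p\ge12$ and $b>0$,*

$$p\,E[A_1Q^2k_b(U)]\le E[W_{b+1.1}(U)-3Qk_b(U)].$$

**Proof.** Write $k=k_b$ and $\ell(s)=6b/\{s^2(s+2b)\}$. Then $-k'\le\ell$ and $s\ell\le3k$. This is clear for $s\le b$. For $z=b/s<1$ it amounts to $(4-3z)(1+2z)\le6$ and $(2-z)(1+2z)\ge2$, both of which hold. Moreover, $\ell$ is the Laplace transform of

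$$\omega(t)=6bt^2\int_0^1(1-x)e^{-2btx}dx,$$

which satisfies $t\omega'\le2\omega$.

*Step 1.* Let $V=\bar U+v_j\chi_2^2$. We claim that

$$p\,E[A_1Q^2\ell(V)]\le E[V\ell(V)]\le3Ek(V). \tag{4.1}$$

Split $\chi^2_3$ as $\chi_1^2+\chi_2^2$, condition on the two $\chi_2^2$ terms of $V$, and absorb them into $\nu$. Now $\nu>0$, and $V$ has Laplace transform $PZ$ given $\theta$.

Since $r_j\ge u_j$, we have $H/u\le\sum(1-u_j)$. Lemma 3.1 therefore gives

$$(p-N)\frac{t\omega'}\omega+p\Big(\frac{tP'}P-\frac{tN'}N\Big)\le\Big(4-\frac p2+2\Big)\frac Hu\le0 .$$

This says that $p(\omega P/N)'\le\omega'P$. Using Lemma 3.1 again and integrating by parts, with vanishing boundary terms, we get

$$p\,E[A_1Q^2\ell(V)]=p\int_0^\infty\omega Pu^2M_1\le p\int_0^\infty\Big(\frac{\omega P}N\Big)'M\le\int_0^\infty\omega'PM=E[V\ell(V)].$$

This proves (4.1).

*Step 2.* Integration by parts gives $Q_cF-F=2cQ_cF'$, and hence $(Q-Q_c)k=2(c-1)QQ_c(-k')$. Since $-k'$ is nonnegative and decreasing, for $v_j>1$ we have

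$$(Q^2-Q_{v_j}^2)k=2(v_j-1)(Q+Q_{v_j})QQ_{v_j}(-k')\le4v_jQ^2Q_{v_j}\ell .$$

By Lemma 4.1(c), (4.1) and $p\ge12$,

$$E[A_jQ^2_{\bar v_j}k(\bar U)]\ge E[A_1Q^2_{\bar v_j}k(\bar U)]\ge E[A_1Q^2k(\bar U)]-v_jEQ_{v_j}k(\bar U).$$

For $v_j\le1$ the same bound holds without the last term. Inserting these bounds into Lemma 4.1(a), and then using part (c), we obtain

$$EW_b(\bar U)\ge3EQk(\bar U)+pE[A_1Q^2k(\bar U)]\ge3EQk(U)+pE[A_1Q^2k(U)] .$$

*Step 3.* It remains to prove that $EW_b(\bar U)\le EW_{b+1.1}(U)$. For $0\le x\le1$, put $\beta=b+1.1(1-x)$ and let $U_x$ correspond to $c_j=v_j+x(\bar v_j-v_j)$. Since $0\le\bar v_j-v_j\le1$, parts (b) and (a) of Lemma 4.1 give

$$\frac d{dx}EW_\beta(U_x)\le E\big[2U_x(W_\beta'')_+(U_x)-1.1\,\partial_\beta W_\beta(U_x)\big].$$

Both terms vanish at $s<\beta$. For $z=\beta/s<1$,

$$2sW_\beta''(s)=\frac2s\,z(4-6z),\qquad \partial_\beta W_\beta(s)=\frac2s(1-z).$$

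The quadratic $6z^2-5.1z+1.1$ has negative discriminant, so $z(4-6z)\le1.1(1-z)$. The derivative is therefore nonpositive. □

Put $q(s)=E(s+\chi_4^2)^{-1}$ and $\Omega(n)=1-3/n+74/n^2$.

**Lemma 4.3.** *Let $p\ge12$, $21\le m\le b$ and $n=m+4$. With all functions evaluated at $U$,*

$$p\,E[A_1h_bq]\le E\Big[\Omega(n)W_b+\frac4n\,h_b(h_b-h_m)\Big].$$

**Proof.** Let $\gamma=3/n$, $\beta=(1-\gamma)b-1.1$ and $\rho(x)=(m-4.1)/(m+x)$. For $x\ge0$ we have

$$\frac1{s+x}\ge \frac{h_b(s)}{b+x},\qquad \frac{\beta}{b+x}\ge\rho(x),$$

the latter because $\beta/b\ge1-4.1/m$. Hence $h_\beta(s+x)\ge\rho(x)h_b(s)$. Since $w$ is increasing and concave on $[0,1]$ with $w(0)=0$,

$$W_\beta(s+x)\ge h_b(s)\big[1-\{1-\rho(x)\}^2\big]. \tag{4.2}$$

We now bound the three terms of Lemma 4.2, applied with $\beta$ in place of $b$.

First, let $\zeta\sim\chi_4^2$, which has mean 4 and variance 8. The function $1-\rho$ is positive and concave. Its tangent at 4 has height $8.1/n$ and slope in $(0,1/n)$. Thus

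$$E\{1-\rho(\zeta)\}^2\le(8.1^2+8)/n^2\le74/n^2.$$

Both $W_\beta(s+\zeta)$ and $1/(s+\zeta)$ decrease in $\zeta$, so the covariance inequality and (4.2) give

$$Q^2k_\beta\ge(1-74/n^2)\,h_bq .$$

Second, $6.1^2(m+4)\le2(m+2)^2$ for $m\ge21$. By Jensen's inequality and (4.2),

$$3Qk_\beta(s)\ge3k_\beta(s+2)\ge\frac{3h_b(s)h_m(s)}{m+2}\Big(1-\frac{6.1^2}{(m+2)^2}\Big)\ge\gamma h_b(s)h_m(s).$$

Third,

$$W_{\beta+1.1}=W_{(1-\gamma)b}\le(1-\gamma)W_b+\gamma h_b^2.$$

For $s\le b$ the right side equals 1, and for $s>b$ the inequality reduces to $(1-\gamma)^2\ge1-2\gamma$.

Lemma 4.2 now yields

$$p(1-74/n^2)E[A_1h_bq]\le E[(1-\gamma)W_b+\gamma h_b(h_b-h_m)].$$

Since $n\ge25$, we have $(1-\gamma)/(1-74/n^2)\le\Omega(n)$ and $\gamma/(1-74/n^2)\le4/n$. □

**Proof of Theorem 4.1.** Let $h(s)=\phi(s)/s$. In both cases $h$ is nonincreasing with values in $[0,1]$. For bounded $F$,

$$E[X_1^2F(S)]=E[F(U)+A_1QF(U)],\qquad E[\theta_1X_1F(S)]=E[A_1F(U)],$$

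as is again checked on exponentials. Hence

$$\Delta=E[2\theta_1X_1h(S)-X_1^2w(h(S))]=E\big[A_1\{2h-Qw(h)\}(U)\big]-Ew(h(U)).$$

Since $\phi$ is nondecreasing, $h(s+x)\ge\phi(s)/(s+x)$. Integration by parts gives

$$\frac1s-E\frac1{s+\chi_2^2}=2E\frac1{(s+\chi_2^2)^2}=\frac{2q(s)}s.$$

It follows that $2h-Qw(h)\le(\phi+4)hq$, and so

$$\Delta\le E\big[A_1\{(\phi+4)hq\}(U)\big]-Ew(h(U)). \tag{4.3}$$

(a) Here $h=h_C$ and $\phi\le C$. Lemma 4.3 with $m=b=C$ gives $\Delta\le0$, because

$$(C+4)\Omega(C+4)=C+1+\frac{74}{C+4}\le p.$$

(b) We first flatten $h$ near zero. Let $\hat h(s)=h(\max(s,26))$, so that $\hat h\le h$. For $s<26$ we have $(\phi+4)h\le26(1+4/s)h(26)$. For $s\ge26$ we have $(\phi+4)h\le(p+2)\hat h$. As $p+2\ge202$,

$$\{(\phi+4)h-(p+2)\hat h\}q\le h(26)\,\psi,\qquad \psi(s)=\Big(\frac{104}s-176\Big)q(s)I_{\{s<26\}} .$$

Now $E[q(\chi_3^2)/\chi_3^2]=E(1/\chi_5^2)=1/3$ and $Eq(\chi_3^2)=E(1/\chi_7^2)=1/5$. Also $q(s)\le1/s$, and $\Pr(\chi_3^2\ge26)\le15/26^2$ by Markov's inequality for the second moment. Therefore

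$$E\psi(\chi_3^2)\le\frac{104}3-176\Big(\frac15-\frac{15}{26^3}\Big)<0 .$$

For $y\ge0$, the density ratio of $y+\chi_3^2$ to $\chi_3^2$ is $L(s)=e^{y/2}(1-y/s)_+^{1/2}$, which is nondecreasing. The function $\psi$ is positive below $s_0=104/176$ and nonpositive above it. Thus $E\psi(y+\chi_3^2)\le L(s_0)E\psi(\chi_3^2)\le0$. Conditioning on $\theta$ and the other summands of $U$ gives $E[A_1\psi(U)]\le0$. By (4.3),

$$\Delta\le(p+2)E[A_1(\hat hq)(U)]-Ew(\hat h(U)). \tag{4.4}$$

The function $s\hat h(s)$ is concave, nondecreasing and bounded, and it is linear on $[0,26]$ with slope at most 1. Its right derivative is therefore $\mu((s,\infty))$ for a probability measure $\mu$ on $\{0\}\cup[26,\infty)$. Consequently $\hat h=\int h_b\,\mu(db)$, where we set $h_0=W_0=0$.

For $b\ge26$, apply Lemma 4.3 with $m=\min(b,p-2)$, so that $30\le n\le p+2$. At the two endpoints,

$$(p+2)\Omega(30)=p+2-\frac{4(p+2)}{225},\qquad (p+2)\Omega(p+2)=p-1+\frac{74}{p+2}.$$

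Both values are at most $p-\frac12$. Since $\Omega$ is convex in $1/n$, we have $(p+2)\Omega(n)\le p-\frac12$ throughout. The last term in Lemma 4.3 vanishes unless $b>p-2$, and in that case $n=p+2$ and $h_m\ge\hat h$. Integration over $b$ gives

$$p(p+2)E[A_1\hat hq]\le E\int\big\{(p-\tfrac12)W_b+4h_b(h_b-\hat h)_+\big\}\,\mu(db). \tag{4.5}$$

Fix $s$ and put $\varsigma^2=\int(h_b-\hat h)^2d\mu$. Then $\int W_b\,d\mu=w(\hat h)-\varsigma^2$, while

$$4\int h_b(h_b-\hat h)_+\,d\mu\le4\varsigma^2+4\hat h\varsigma\le12\varsigma^2+\tfrac12\hat h^2\le12\varsigma^2+\tfrac12w(\hat h).$$

The right side of (4.5) is thus at most $pEw(\hat h(U))$, and (4.4) gives $\Delta\le0$. □
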